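# The Complexity of SHACL Satisfiability with Range, Length and Pattern Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapes Constraint Language (SHACL) restricts the data values of an RDF graph through *filters*, such as numeric ranges, string lengths and regular patterns. Pareti, Konstantinidis and Mogavero bounded the complexity of satisfiability for several fragments of SHACL by leaving filters uninterpreted, and restored their meaning through axioms. We show that the cost of these axioms cannot be avoided. For each of the 56 fragments that they proved decidable, we determine the exact complexity of unrestricted satisfiability with interpreted filters. We work over generalised RDF with integer and string literals, with numbers in binary, and with brave semantics for recursion. Range filters already make the base language NExpTime-complete. With transitive paths and disjointness, the problem is 2ExpTime-complete for ranges, 3ExpTime-complete for lengths or ordinary patterns, and 4ExpTime-complete for patterns with counted repetition. All lower bounds hold for non-recursive documents, and also on finite graphs. It follows, without complexity-theoretic assumptions, that in this fragment neither lengths nor patterns can be axiomatised in polynomial time, even with global cardinality bounds.

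## 1. Introduction

SHACL [2] is the W3C language for describing which RDF graphs are acceptable. A SHACL document combines conditions on the edges around a node with *filters*, which are conditions on the node itself. Typical filters are `sh:maxInclusive`, `sh:maxLength` and `sh:pattern`. A tool that checks whether a document is consistent, or whether one document subsumes another, has to reason about both kinds of condition together.

Extending [3], Pareti, Konstantinidis and Mogavero [1] translated SHACL into a logic called SCL. They named its fragments after the features added to a base language: sequence (S), zero-or-one (Z), alternative (A) and transitive (T) paths, and disjointness (D), equality (E) and cardinality (C) constraints. They showed that satisfiability is ExpTime-complete for the base language, NExpTime-complete for ZADEC, and in 2ExpTime for SZATD.

These bounds treat filters as uninterpreted predicates. Their meaning is recovered in [1, Section 6] by one of two axiomatisations. The *naïve* one lists the members of every finite set that the filters define. The *bounded* one, which is meant to be polynomial, only states the sizes of these sets. It needs counting quantifiers and does not cover patterns. One may therefore ask whether a better axiomatisation would carry the complexity bounds over to documents with filters.

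Later work has refined the map of fragments through description logics [4], and has studied updates [5] and the containment of recursive documents [6]. To our knowledge, the complexity with interpreted filters has not been determined. The closest results concern global cardinality constraints. Tobies [7] used them to enforce a grid of exponential size, and Benedikt, Lu and Tan [8] study them in two-variable logic with counting over finite structures. Filters impose constraints of this kind, but the cardinalities can be doubly or triply exponential in the size of the document.

Our contributions are as follows.

- Theorem 1 gives the exact complexity of every fragment contained in SZATD or ZADEC, for three classes of filters. Table 1 reports the results. Corollary 1 does the same for the containment of non-recursive documents. (Section 4)
- The main construction shows how disjointness constraints can organise a finite set of strings, of up to triply exponential size, into numbers that can be copied and incremented. It uses neither cardinality constraints nor recursion. (Section 4.3)
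- Theorem 7 bounds from below the running time of every translation that eliminates filters from TD into SZATD. Listing the finite sets is optimal, up to a polynomial in the topmost exponent. When cardinality bounds are allowed in the output, stating the sizes is optimal in the same sense for lengths and patterns. (Section 5)

| Fragment | 𝓕₁: ranges | 𝓕₂: also lengths and patterns | 𝓕₃: also counted patterns |
|---|---|---|---|
| contained in SZAT or in ZADEC | NExpTime | NExpTime | ExpSpace |
| between SD and SZAD | 2ExpTime | N2ExpTime | N3ExpTime |
| between TD and SZATD | 2ExpTime | 3ExpTime | 4ExpTime |

**Table 1.** Satisfiability with interpreted filters. Each problem is complete for the class shown.

## 2. Preliminaries

We write exp₀(n) = n and exp_{k+1}(n) = 2^{exp_k(n)}. The size of the input is n, and poly denotes a polynomial in n. All numbers in the input are written in binary.

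### 2.1. Terms and Filters

The *terms* are countably infinitely many IRIs and blank nodes, the integers, and the strings over a fixed alphabet of g ≥ 6 characters. As in [1], each integer is a single term, and graphs are *generalised*: any term may be the subject of a triple.

A filter is a unary predicate with a fixed meaning. We use the following ones.

- *Basic filters* test which of the four sorts a term has.
- *Range filters* hold of the integers that are at least, or at most, a given number.
- *Length filters* hold of the strings whose length is at least, or at most, a given number.
- *Patterns* hold of the strings in the language of an ordinary regular expression. They correspond to anchored uses of `sh:pattern`.
- *Counted patterns* may also use `e{k}`, the concatenation of k copies of `e`. This operator belongs to the syntax of `sh:pattern` and preserves regularity.

The class 𝓕₁ consists of the basic and range filters. The class 𝓕₂ adds length filters and patterns, and 𝓕₃ adds counted patterns.

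### 2.2. Shapes Constraint Logic

We write the formulae of SCL in modal notation. The base language is

ψ ::= ⊤ | x = c | F | Σ | ¬ψ | ψ ∧ ψ | ⟨π⟩ψ,

where c is a term, F is a filter, Σ is a shape name, and the path π is a relation name R or its inverse R⁻. The formula ⟨π⟩ψ holds at x if ψ holds at some y with π(x,y), and [π]ψ abbreviates ¬⟨π⟩¬ψ.

The features S, Z, A and T close paths under composition, reflexive closure, union and reflexive-transitive closure π\*, respectively. The other features add formulae:

- D adds disj(π,R), which means ¬∃y (π(x,y) ∧ R(x,y));
- E adds ∀y (π(x,y) ↔ R(x,y));
- C adds ∃^{≥k}y (π(x,y) ∧ ψ(y)).

A *sentence* is a conjunction of axioms, each required at every node. There is one *constraint axiom* Σ ↔ ψ for each shape name. A *target axiom* has the form x = c → Σ, ⟨isA⟩(x = c) → Σ, or ⟨R^±⟩⊤ → Σ. A sentence is *non-recursive* if no shape name depends on itself through the constraint axioms.

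The domain of a *model* is a set of terms that includes the constants of the sentence. Constants denote themselves and filters have their fixed meaning. Satisfiability is then SHACL satisfiability under the brave-total semantics of [1], on possibly infinite graphs that contain the constants. For non-recursive sentences, one may equivalently take all terms as the domain, since additional isolated nodes are never targeted.

## 3. From Interpreted Filters to Cardinality Bounds

Fix a sentence φ, and count its atoms x = c among its filters. A *cell* is the set of terms that give prescribed truth values to all these filters. There are at most 2ⁿ cells, some of which may be empty.

A *bound* is a statement ∃^{≤m}x θ(x), where θ is a Boolean combination of unary atoms. Each finite cell yields a bound, in which θ describes the cell and m is its size.

In an *uninterpreted* model, filters are arbitrary predicates and distinct constants denote distinct nodes. The sentence φ is satisfiable iff it has a countable uninterpreted model that respects the bounds of its finite cells. Indeed, the nodes of such a model can be mapped injectively to terms of the right cells. This observation underlies the bounded axiomatisation of [1]. We need to know how large the bounds can be.

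**Lemma 1.** *Let φ have filters from 𝓕_k.*

*(a) Every finite cell has at most exp_k(poly) members. The size of a cell, finite or infinite, can be computed in time exp_{k−1}(poly).*

*(b) For k = 3 and M ≤ exp₂(poly), the minimum of M and the size of a cell can be computed in exponential space.*

*Proof.* A cell that requires x = c is handled by evaluating the filters at c. Any other cell contains either no IRIs or infinitely many, and likewise for blank nodes. Its integers are a Boolean combination of intervals whose endpoints occur in φ. For k = 1, it contains either no strings or infinitely many.

For k ≥ 2, expand the counted repetitions, determinise the automaton of each filter, and take the product. The strings of the cell are then recognised by a deterministic automaton with s ≤ exp_{k−1}(poly) states. Finiteness can be tested in time polynomial in s. A finite language has only words shorter than s, hence at most g^s words, and dynamic programming counts them. This proves (a).

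For (b), states and transitions can be handled in exponential space. By pumping, an infinite language contains M words shorter than s(M+2), so it suffices to count the words below this length. The number of words of length ℓ that lead from one state to another is a sum, over the middle state, of products of such numbers for lengths ⌊ℓ/2⌋ and ⌈ℓ/2⌉. Evaluate this recursion with all sums and products truncated at M. Its depth and the size of each frame are exponential. ∎

Our upper bounds use no other property of the filters.

## 4. SCL Satisfiability with Filters

The rows of Table 1 cover all 56 fragments contained in SZATD or ZADEC.

**Theorem 1.** *For each fragment and filter class in Table 1, satisfiability as defined in Section 2 is complete for the class shown, under polynomial-time reductions. The lower bounds hold for non-recursive sentences, and also for finite satisfiability. Those for 𝓕₂ hold with length filters alone and with patterns alone.*

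The upper bounds follow from Theorems 2 and 3, and the lower bounds from Theorems 4, 5 and 6.

**Corollary 1.** *Containment of non-recursive sentences, over possibly infinite graphs, is complete for the complement of the corresponding class in Table 1.*

*Proof.* A sentence is unsatisfiable iff it is contained in a fixed unsatisfiable one. For membership we follow [1, Section 5.1], assuming disjoint shape names. Conjoin φ₁ with the constraint axioms of φ₂, which determine the shapes of φ₂ uniquely. Require a fresh constant to have, along a fresh relation, a successor that violates a target axiom of φ₂. The result lies in the same fragment, and is satisfiable iff φ₁ is not contained in φ₂. ∎

### 4.1. Upper Bounds

We first show that SZATD needs only exponential time in the number of bounded nodes. The proof is an elimination argument in the tradition of Pratt [9]. Without bounds, it is close to the ExpTime result for dynamic logic with converse and loops [10], and we claim no novelty for that case.

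**Theorem 2.** *Let φ be an SZATD sentence of size n, given with a list of bounds that has size ℓ and whose numbers sum to B. The existence of an uninterpreted model that respects the bounds can be decided in deterministic time ℓ^{O(1)}·2^{(n+B)^{O(1)}}. If φ does not use T, it can also be decided in nondeterministic time ℓ^{O(1)}·(B+2)^{exp₁(poly)}.*

*Proof.* **Types.** For each subformula ⟨π⟩ψ, take an automaton without ε-transitions for π, over the letters R and R⁻. For each subformula disj(π,R), take one for πR⁻. This subformula fails at x iff the automaton accepts a closed walk at x. Let P be the disjoint union of the state sets. It has polynomial size, and in the absence of T the automata are acyclic.

For a state p of the automaton of ⟨π⟩ψ, let ⟨p⟩ψ say that some walk accepted from p ends at a ψ-node. We identify ⟨π⟩ψ with this formula for the initial state. A *type* is a Boolean-consistent set of subformulae and formulae ⟨p⟩ψ. It must satisfy the axioms of φ, and it must contain ⟨p⟩ψ whenever it contains ψ and p is accepting. Its *demands* are the formulae ⟨p⟩ψ that it contains and the disjointness formulae that it omits.

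**Profiles.** A *patch* is a finite set X with a type for each element and a preorder ⪯ on X × P. If the type of x contains a disjointness formula, we forbid (x,p) ⪯ (x,q) for p initial and q accepting in its automaton.

A *core* is a patch on a set K of at most n + B elements. It respects the bounds, and each atom x = c holds at exactly one element, different for different c. Fix a core.

A *profile* is a patch on K ∪ {x,y,z} that restricts to the core, together with the triple (x,y,z). The entries may coincide or lie in K. Elements outside K satisfy no atom x = c and no formula θ of a bound. Profiles are taken up to isomorphism over K.

A step from y to z with letter r is *allowed* in a profile if every transition from p to q on r satisfies two conditions:

- (y,p) ⪯ (z,q);
- if ⟨q⟩ψ is in the type of z, then ⟨p⟩ψ is in the type of y.

The same conditions must hold for the reverse step from z to y with the inverse letter.

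A set 𝒫 of profiles *fulfils* a demand of an element x, given with its patch on K ∪ {x}, if it contains profiles

(x,y₀,y₁), (x,y₁,y₂), …, (x,y_{j−1},y_j), with y₀ = x and j ≥ 0,

that meet the following conditions. The first restricts to the given patch, and consecutive ones agree on K ∪ {x,y_i}. There are allowed steps from each y_{i−1} to y_i whose letters form a word accepted from the state of the demand, which for a disjointness formula is the initial state. Finally, ψ is in the type of y_j if the demand is ⟨p⟩ψ, and y_j = x otherwise.

Call 𝒫 *closed* if it fulfils all demands of the elements of K and of the entries of its own profiles. We claim that a model exists iff some core has a closed set.

**From a model to a closed set.** Let K consist of the constants and the nodes that satisfy some θ. Use the true types. Let (x,p) ⪯ (y,q) mean that some walk from x to y takes the automaton from p to q. The profiles of all triples of nodes form a closed set.

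**From a closed set to a model.** Suppose that two preorders agree on the intersection of their domains. Then the transitive closure of their union restricts to each of them, because every excursion into the other preorder starts and ends in the intersection.

Start with the core and serve each demand of each node once, in a fair order. To serve a demand, attach its profiles one at a time along K ∪ {x,y_{i−1}}. Create a new node for y_i unless the profile identifies it with a member of that set. Add the edge of the allowed step, and amalgamate the preorders as above. In the limit we obtain one preorder that restricts to every attached patch and contains the pairs induced by every edge.

Interpret the unary atoms by the types. By induction on formulae, the types are true. All demands have witnesses. If a walk witnesses ⟨p⟩ψ, the second condition on steps propagates the formula backwards into the type of its first node. If a closed walk violates a disjointness formula in the type of x, then a patch containing x has a forbidden pair, which is impossible. The bounds hold because nodes outside K satisfy no θ.

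**Complexity.** There are 2^{(n+B)^{O(1)}} cores and profiles. Fulfilment is a reachability question on pairs of a profile and a state. For each core, repeatedly delete the profiles with an unfulfilled demand, and then check the demands of K. This gives the deterministic bound.

Without T, all relevant walks are shorter than |P|. In the model just constructed, a node outside K has at most two other neighbours on the walk that created it. It has polynomially many more on the walks that serve its own demands.

Consider the true profiles of this model. Split each walk at its visits to K. The preorder of a profile is then generated by the core and by the walks that have an endpoint in {x,y,z} ∖ K and no inner node in K. There are only exp₁(poly) such walks. Hence the model has at most (B+2)^{exp₁(poly)} different profiles. Guess these and the core, and check that the set is closed. ∎

By Lemma 1, filters from 𝓕_k give B ≤ exp_k(poly). The deterministic bound therefore yields (k+1)ExpTime, and for k ≥ 2 the nondeterministic one yields NkExpTime. This settles the upper bounds in the last two rows of Table 1.

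In the first row, the very large cells turn out to be harmless. For ZADEC we adapt the counting method of Pratt-Hartmann [11] and the circular choice of witnesses of [12]. We use two facts about a system 𝐀z = 𝐛 of r equations over ℕ, with ν unknowns and coefficients in {−1,0,1}.

- The entries of a componentwise minimal solution sum to at most (1 + ν + ‖𝐛‖_∞)^r [13].
- If there is a solution, there is one with at most 2r·log₂(4r) non-zero entries [14].

**Theorem 3.** *Satisfiability for SZAT and for ZADEC is in NExpTime with filters from 𝓕₂, and in ExpSpace with filters from 𝓕₃.*

*Proof.* We give certificates of exponential size. They can be checked in exponential time, apart from comparisons between cell sizes and numbers of at most exp₂(poly). Lemma 1 then gives both claims.

**[SZAT]** Given a model, keep one node of each type, in the sense of the previous proof. Join two kept nodes by R whenever some nodes of the same types were so joined. This is the usual filtration [15]. Walks map to walks, and the formulae ⟨p⟩ψ still propagate backwards along edges, so the types are preserved. The resulting model, with its terms forgotten, is the certificate.

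**[ZADEC]** The *link* from x to a different node y is the set of relations and inverse relations that hold of (x,y). Up to negation, every quantified subformula is a *counting formula* ∃^{≥k}y β(x,y) with k ≤ 2ⁿ. Here β is a Boolean combination of x = y, atoms R^±(x,y), and subformulae at y. It is false when y ≠ x and the link is empty. The type of a node now records its true subformulae and its self-loops.

Take a model. For each counting formula, let each node x select k witnesses, or all of them if there are fewer. Draw an *arc* from x to each selected y ≠ x. At most d = n2ⁿ arcs leave any node. An arc is *mutual* if its reverse is also an arc, and *one-way* otherwise.

Number the nodes greedily with d² + 1 numbers, so that nodes at distance one or two along mutual arcs get different numbers. The *colour* of a node is its type together with its number. A colour and its nodes are *rare* if it has fewer than 3d nodes, and *common* otherwise. There are exp₁(poly) rare nodes, and they include the constants.

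The *star* of a common node records its colour, its links to all rare nodes, and its arcs to common nodes. For each arc it gives the link, the colour of the target, and whether the arc is mutual. Every star of the model is *valid*, in the following sense.

1. It has at most d arcs. Its mutual arcs lead to pairwise different colours, all different from its own.
2. Counting the witnesses among the node itself, the rare nodes and its arcs gives each counting formula the value stated by the type.
3. A one-way arc, read backwards, witnesses no counting formula that is false in the type of its target.

The last property holds because a node selects all witnesses of its false formulae.

Let z_s ∈ ℕ ∪ {∞} be the number of nodes with the valid star s. These numbers satisfy exp₁(poly) linear constraints.

- (i) For different common colours c, c′ and each link, the c-nodes with a mutual arc to c′ with that link are as many as the c′-nodes with a mutual arc to c with the reverse link.
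- (ii) Each common colour has at least 3d nodes.
- (iii) For each counting formula, each rare node has at least k witnesses or fewer than k, as its type states.
- (iv) The bounds of the finite cells hold.

Conversely, suppose that we are given colours, rare nodes with their mutual links, and a solution of (i)–(iv). Assume that all types are Boolean-consistent and satisfy the axioms, and that each constant names its own rare node and no other node.

Create z_s nodes for each star s and link them to the rare nodes as prescribed. Realise the mutual arcs by the bijections that (i) provides. By property 1, no pair receives two links. Using (ii), split each common colour into parts 0, 1, 2 of at least d nodes each. A node in part j sends its one-way arcs to different nodes in part j + 1 mod 3 of the required colours, avoiding its mutual partners. Again no pair receives two links. Leave all other links empty. Properties 2 and 3 and constraint (iii) show, by induction on formulae, that all types are true.

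It remains to find a solution with a short description. For each infinite sum in (i)–(iii), keep one of its infinite unknowns. Set all other infinite unknowns to zero. The constraints with an infinite sum now hold whatever the finite unknowns are, and the remaining constraints involve only finite unknowns.

Turn the remaining constraints of (i)–(iii) into equations with slack variables. Pass to a minimal solution below the current one, which preserves (iv). There are exp₂(poly) stars, so by [13] the total of this solution is at most exp₂(poly). Add equations that fix this total and the sums in (iv), and apply [14]. We obtain a solution with exp₁(poly) non-zero entries, each infinite or at most exp₂(poly). Together with the colours and the rare nodes, this is the certificate. ∎

### 4.2. Lower Bounds for the Base Language

All reductions use the following conventions. A *label* L abbreviates ⟨isA⟩(x = c_L) for a fresh IRI c_L. Each condition that we impose concerns either a constant or all nodes with some label. It is therefore a shape with a node or class target and no shape references, so all our sentences are non-recursive.

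Labels can store a number with polynomially many digits. A condition such as "every R-successor that satisfies ψ stores my number plus one" has polynomial size in the base language. For each position j and digit v, it says that [R](ψ → digit j is v) holds if digit j of the incremented number is v.

We use the following form of the tiling problem [16, Theorem 6.1.2]. For a language in NTime(f), with f(n) ≥ n, there are a tiling system, a constant c, and a polynomial-time map from inputs to rows of tiles, with this property. For every N ≥ (f(n)+2)^c, an input belongs to the language iff the torus ℤ_N × ℤ_N has a tiling that contains its row.

The first part of the next theorem is the torus construction of Tobies [7], with a filter in place of a cardinality restriction.

**Theorem 4.** *Finite and unrestricted satisfiability for the non-recursive base language are NExpTime-hard with range filters alone, length filters alone, or patterns alone. They are ExpSpace-hard with counted patterns.*

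*Proof.* For polynomial h, each kind of filter defines a set of exactly b^{2h} terms for some b ≥ 2. We can take the integers in [1,4^h], the strings of length 2h, or the binary strings of length 2h.

Require each node labelled Point to lie in this set, to store two coordinates modulo b^h, and to carry exactly one tile. It must have a horizontal and a vertical successor. All such successors must be points with the appropriate coordinates and a compatible tile. A constant has a successor that is a point at which the given row starts.

In any model, all b^{2h} pairs of coordinates occur. There are only b^{2h} available terms, so each pair occurs once, and the tiles form a tiling. Conversely, a tiling gives a finite model.

For counted patterns, require a constant to have a successor that matches `(0|1)*` but not `e`. This expresses non-universality of regular expressions with squaring, which is ExpSpace-hard [17]. ∎

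### 4.3. From Large Cells to Registers

Labels distinguish only exponentially many nodes. To exploit larger cells, we represent each number by a pair of smaller numbers, and repeat this over many levels. The repeated squaring recalls Lipton's construction for vector addition systems [18]. We first need cells of exactly the right sizes.

Fix b ≥ 2 and a power κ = b^t. Let N_i = b^{2^i}, so that N_i = N_{i−1}². Each node stores a binary number, called its *level*.

**Definition 1.** A *ladder* of height m consists of pairwise disjoint sets of strings V₁, …, V_m with |V_i| = κN_i, and a base-language formula. At a node of level i ∈ [1,m], the formula holds iff the node belongs to V_i.

**Lemma 2.** *For every fixed t, a ladder of height m can be constructed in time polynomial in m with length filters (b = g) or with patterns (b = 2). With counted patterns (b = 2), it can be constructed in time polynomial in log m.*

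*Proof.* With length filters, let V_i be the strings of length 2^i + t.

With patterns, we describe a counter by local conditions, as in [17]. Use the characters `0`, `1`, `_`, `#`, `a`, `b`, and let `f` abbreviate `(a|b)`. A word of V_i consists of t letters matching `f`, followed by 2^i blocks. Block j, for 0 ≤ j < 2^i, consists of `#`, the i bits of j starting from the least significant, m − i copies of `_`, and one letter matching `f`. Thus |V_i| = 2^t·2^{2^i}.

The union of the V_i consists of the words that match all three expressions

```
f{t} (# (0|1|_){m} f)+
f{t} # 0+ _* f .*
.* # (1|_)* f
```

and have no factor of the following forms:

```
# (1|_)* f #
# 1* 0 .{m+1} [^1]
# 1* 1 .{m+1} [^0]
0 (0|1)* 0 .{m+1} [^0]
0 (0|1)* 1 .{m+1} [^1]
_ .{m+1} [^_]
```

Indeed, the first block is zero, and the last block is the only one without a 0. Corresponding positions of consecutive blocks are at distance m + 2. The last five factors therefore enforce binary increment and preserve the padding.

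On these words, bit k of i is 1 iff the word matches

```
f{t} # (0{2^(k+1)})* 0{2^k} (0|ε){2^k − 1} [^0] .*
```

The formula of the ladder requires membership in the union, and equates each of these patterns with the corresponding bit of the level. Its size is polynomial in log m. After expanding the repetitions, it is polynomial in m. ∎

Intuitively, the members of V_i will form κ copies of ℤ_{N_i}, indexed by *ports*. A node one level higher stores a number by an edge to one of them, or from one of them. Disjointness can only forbid paths. To enforce an equation between two stored numbers, we therefore force a short path between *every* pair of numbers that violates it. The pairs are enumerated by using the equations already available one level below.

**Kinds, ports and equations.** There are thirteen labels called *kinds*. The *source* kinds are Pair and Copy. The *sink* kinds are Left, Right, Step_j for 0 ≤ j ≤ 4, and Check_{dc} for d, c ∈ {0,1}. A node with a kind is a *record*.

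The κ ports include a port α.k for each kind α and 1 ≤ k ≤ 4. The others are *spare*, and we choose t large enough to have any constant number of them.

An *equation* has the form q = p + c, where p is a port of a source kind, q is a port of a sink kind, and c ∈ {0,1}. We use the following equations, where δ_{jk} is 1 if j = k and 0 otherwise.

- Step_j.k = Pair.k + δ_{jk} and Step_j.k = Copy.k, for all j and k.
- Left.1 = Pair.1 and Left.2 = Pair.2.
- Right.1 = Pair.3 and Right.2 = Pair.4.
- Check_{dc}.1 = Pair.1 + d and Check_{dc}.1 = Pair.3.
- Check_{dc}.2 = Pair.2 + c and Check_{dc}.2 = Pair.4.

Each equation is also a label. The other labels are Seed, Max, Max₁, …, Max₄, and Anchor_p for each port p. A node labelled Anchor_p is an *anchor* of port p.

Besides isA, we use the relations R₀, R₁, Y, Q and U. We write R_i for R_{i mod 2}. For a relation or inverse relation r, let

next_j^r(ψ) = ⟨r⟩(Step_j ∧ ⟨r⟩(Copy ∧ ⟨r⟩(Step₀ ∧ ⟨r⟩(Pair ∧ ψ)))).

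**The sentence Reg.** Given a ladder, Reg imposes seven conditions.

1. *Labels.* A record has exactly one kind and a level in [1,m]. An anchor has exactly one port. An anchor of level i ≥ 1 belongs to V_i, and has Max iff it has Max₁ and Max₂. It is a record of kind Right if its port belongs to a sink kind, and of kind Left otherwise.

2. *Level zero.* The anchors of level 0 are exactly the constants v(p,a), for ports p and a ∈ ℤ_{N₀}. The constant v(p,a) is an IRI of port p, and has Max iff a = N₀ − 1. For each equation q = p + c and all a′ ≠ a + c, there is an R₀-path of length two from v(p,a) to v(q,a′).

3. *Neighbours.* For a record of level i, all R_{i−1}-neighbours, in either direction, have level i − 1. All Y- and Q-neighbours have level i. If the record is a Pair, so do all its R_i-neighbours.

4. *Pointers.* For each k, a record of kind α and level i has an R_{i−1}-neighbour that is an anchor of port α.k, and that has Max iff the record has Max_k. This neighbour is a successor if α is a source kind, and a predecessor otherwise.

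5. *Tests.* A record of level i satisfies disj((R_{i−1})⁴, r) and disj((R_{i−1}⁻)⁴, r) for each r ∈ {R_i, Y, Q}.

6. *Enumeration.* Let e be the equation q = p + c. A node labelled e is a Pair. It satisfies next_j^Y(e) for 1 ≤ j ≤ 4, and ⟨Y⟩Anchor_{p′} for every port p′. If its level is i, it also satisfies

   ⟨Y⟩Check_{dc} ∨ (⟨R_i⁻⟩Anchor_p ∧ ⟨R_i⟩Anchor_q),

   where d = c if the node has Max₂, and d = 0 otherwise.

7. *Seeds.* Some constant is a Seed of level 1. A Seed of level i has a U-successor labelled e for each equation e, and one labelled Seed if i < m. Its U-successors of kind Pair have level i, and those labelled Seed have level i + 1.

The dependence on i only involves parity, comparison and increment of levels. So Reg has size polynomial in log m and in the formula of the ladder, and it belongs to SD. Replacing the fourth powers in condition 5 by stars gives a stronger sentence in TD. The next two lemmas hold for both versions.

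Suppose that each record x has four *registers* x₁, …, x₄. A source x of kind α and a sink y of kind β *agree* if y_l = x_k + c for every equation β.l = α.k + c.

**Lemma 3.** *In any model of Reg, the anchors of each level i ∈ [0,m] can be given values in ℤ_{N_i} so that:*

*(a) each port and value belong to exactly one anchor of level i;*

*(b) an anchor has Max iff its value is N_i − 1;*

*(c) for each equation q = p + c and all a′ ≠ a + c, there is an R_i-path of length two from the anchor (p,a) to the anchor (q,a′).*

*Moreover, the records of each level i ≥ 1 can be given registers in ℤ_{N_{i−1}} so that:*

*(d) a record x has Max_k iff x_k = N_{i−1} − 1, and an anchor x has value N_{i−1}x₁ + x₂;*

*(e) a source and a sink of level i agree whenever an R_i-, Y- or Q-edge joins them, in either direction;*

*(f) for each equation, every tuple of registers occurs at a node of level i labelled with that equation.*

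*Proof.* We use induction on i. Condition 2 gives the case i = 0. Let i ≥ 1 and N = N_{i−1}.

For each record x and each k, choose one anchor that witnesses condition 4, and let x_k be its value. Define the values of the anchors of level i as in (d). Then (d) and (b) follow from (b) at level i − 1 and condition 1.

Suppose that a source x and a sink y violate an equation. By (c) at level i − 1, a path of length two joins the two anchors concerned. With the two pointers, it forms an R_{i−1}-path of length four from x to y. An R_i-, Y- or Q-edge between x and y would then violate condition 5 at its subject. This proves (e).

By (e), a Pair that satisfies next_j^Y(e) leads to a node labelled e whose j-th register is incremented and whose other registers are unchanged. Condition 7 provides a starting node, so (f) follows.

Each of these Pairs has an anchor of every port as a Y-successor. By (e), the value of that anchor is Nx₁ + x₂ if its kind is Left, and Nx₃ + x₄ otherwise. Hence all κN_i combinations of port and value occur. All anchors of level i lie in V_i, which has exactly κN_i members. This proves (a).

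For (c), take a node x labelled with the equation, such that a = Nx₁ + x₂ and a′ = Nx₃ + x₄. If x satisfied ⟨Y⟩Check_{dc}, then (e) would give x₃ = x₁ + d and x₄ = x₂ + c modulo N. Since d is the carry, this means a′ = a + c modulo N². So for a′ ≠ a + c the second disjunct of condition 6 holds. By (e) and (a), its witnesses are the anchors (p,a) and (q,a′). ∎

**Lemma 4.** *Reg has a finite model. This remains a model if we add fresh records of level m that are not anchors and have no equation label, with arbitrary registers and the corresponding pointers and labels, together with any Q-edges between sources and sinks of level m that agree.*

*Proof.* At level 0, use a fresh middle node for each path of condition 2. For i ≥ 1, identify V_i with the pairs of a port and a value. The first two registers of such an anchor are the digits of its value, and the others are zero.

At each level i ≥ 1, add a Seed, and a Pair for each equation and register tuple. Add a record for each tuple and each of the kinds Copy, Step_j and Check_{dc}. All these nodes are fresh IRIs. Give every record exactly the four pointers that match its registers, and set the Max labels accordingly.

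Add the U-edges of condition 7. Satisfy condition 6 with edges between records that agree. Use its first disjunct when the Pair represents numbers with a′ = a + c. Otherwise, give the Pair one R_i-edge from the anchor (p,a) and one to the anchor (q,a′). Call such Pairs, and the middle nodes of level 0, *bridges*.

Only conditions 3 and 5 need an argument. The edges introduced as R_j-edges lie within levels j and j + 1. Hence edges introduced as R_j and as R_{j+2} never meet, which gives condition 3. The edges introduced as R_{i−1} run through five disjoint layers:

sources of level i → anchors of source ports → bridges → anchors of sink ports → sinks of level i,

where the three middle layers have level i − 1.

Consider an edge tested at a record of level i. If it ends at level i + 1, its end lies outside these layers. Otherwise it joins a source and a sink that agree. A directed path between them, of any length, would cross a bridge, and this bridge would exhibit an equation that they violate. So there is no such path, and both versions of condition 5 hold. The same argument covers the additions in the statement. ∎

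### 4.4. Lower Bounds with Disjointness

**Theorem 5.** *Finite and unrestricted satisfiability for non-recursive SD are N2ExpTime-hard with length filters alone or patterns alone. They are N3ExpTime-hard with counted patterns.*

*Proof.* We tile the torus of side N = N_{m−1} ≥ exp₂(m−1). By Lemma 2, m can be polynomial in the first case and exponential in the second.

Fix an equation e and let p be the port Pair.1. For a tile u, let tile_u = ⟨Y⟩(Anchor_p ∧ u). Extend Reg by three conditions.

- Every anchor of port p and level m carries exactly one tile.
- A node of level m that satisfies e ∧ tile_u also satisfies next₁^Y(e ∧ ⋁ tile_{u′}), where u′ ranges over the tiles that may follow u horizontally. The same holds for next₂^Y and the vertical direction.
- A fresh constant has a U-successor of level m that satisfies e ∧ tile_{u₀} ∧ next₁^Y(e ∧ tile_{u₁} ∧ ⋯), where u₀u₁… is the given row.

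By Lemma 3(a), the anchors of port p and level m correspond bijectively to ℤ_N × ℤ_N. By (e) and (f), their tiles form a tiling that contains the row. Conversely, any such tiling can be written on the anchors of the finite model of Lemma 4. ∎

With transitive paths, one node can reach a whole *set* of anchors. A single disjointness constraint then compares two words of length N. Forbidden paths have been used in a similar way to compare configurations of exponential length in query entailment [19].

Fix a finite set Λ, and consider words of length N whose letters are subsets of Λ. Two such words *clash* if their letters intersect at some position. We work in one of two settings.

- **Trees.** We use range filters and N = 2^h. The path π is either Q^{2h+2} or Q\*.
- **Lists.** We use a ladder of height m and N = N_{m−1}. The path π is Q\*.

**Lemma 5.** *Given finitely many finite automata 𝒜 over the alphabet 2^Λ, one can construct a non-recursive sentence and base-language formulae out(𝒜) and in(𝒜) with the properties below. The time is polynomial in the automata and in h, respectively in log m and the formula of the ladder. The sentence is in the base language for trees, and in TD for lists.*

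*(a) In any model, whenever a node satisfies out(𝒜) or in(𝒜), it can be assigned a word of length N accepted by 𝒜. If an out-word of x clashes with an in-word of y, then π(x,y) holds.*

*(b) Take any finite family of accepted words of length N, each marked out or in. There is a finite model with a separate node for each of them that satisfies the corresponding formula. In this model, π leads from an out-node to an in-node only if their words clash.*

*Proof.* In both settings we provide a unique node w(j,λ) for each position j ∈ ℤ_N and each λ ∈ Λ. Let r be Q for out and Q⁻ for in. A node will have an r-path to w(j,λ) for every λ in the j-th letter of its word. Each automaton and direction has its own auxiliary labels. Let s₀ denote the initial state.

**Trees.** Nodes store addresses of h bits, most significant first. A node with a label from Λ has exactly one such label and is an integer in [1, |Λ|·2^h]. It has a Y-successor with each label from Λ, and all its Y-successors store the next address modulo 2^h. A constant has a successor with a label from Λ. As in Theorem 4, each address j and label λ belong to exactly one node w(j,λ).

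Use labels (d,s,s′) for depths d ≤ h and states s, s′. All r-successors of a node with this label share its first d address bits.

- If d < h, then for some state s″ the node has an r-successor labelled (d+1,s,s″) whose next bit is 0, and one labelled (d+1,s″,s′) whose next bit is 1.
- If d = h, then for some transition from s to s′ on a letter L, the node has an r-successor labelled λ for each λ ∈ L.

The required formula is the disjunction of the labels (0,s₀,s) with s accepting. Choosing witnesses gives an accepting run of length 2^h, and r-paths of length h + 1 to the nodes w(j,λ).

**Lists.** Use the TD version of Reg, with Λ among the spare ports. Let w(j,λ) be the anchor of level m and port λ whose first two registers are N − 1 and j. The required formula is

Pair ∧ (level = m) ∧ Max₁ ∧ Max₂ ∧ next₂^r(s₀).

A node labelled with a state s must meet the following conditions for some transition from s to s′ on a letter L.

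- It satisfies ⟨r⟩Anchor_λ for every λ ∈ L.
- If it has Max₂, then s′ is accepting. Otherwise, it satisfies next₂^r(s′).

By Lemma 3, the witnesses form a list whose second registers are 0, …, N − 1. The list carries an accepting run, and its j-th entry has the nodes w(j,λ), for λ in the j-th letter, as r-successors.

In both settings, a clash gives a path from x through some w(j,λ) to y. For trees this path has length 2h + 2. This proves (a).

For (b), build a fresh tree or list for each word, with exactly the edges just described. For lists, this is permitted by Lemma 4. The Q-edges run away from the root in out-structures and towards the root in in-structures, and different structures share only the nodes w(j,λ). So a Q-path from an out-root to an in-root crosses some w(j,λ) that is attached to both, which is a clash. ∎

**Theorem 6.** *Finite and unrestricted satisfiability of non-recursive sentences are:*

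*(a) 2ExpTime-hard for SD and for TD with range filters;*

*(b) 3ExpTime-hard for TD with length filters alone or patterns alone;*

*(c) 4ExpTime-hard for TD with counted patterns.*

*Proof.* Alternating space exp_k(poly) equals (k+1)ExpTime [20]. We simulate an alternating one-tape machine in space N. Trees give (a), and lists over the ladders of Lemma 2 give (b) and (c).

We may assume that all computations halt, that every non-halting configuration has successors numbered 0 and 1, and that the initial state q₀ is never re-entered. A configuration is a word c of length N over a fixed alphabet Ω, with the state written at the position of the head.

Let Λ = {0,1} × Ω. For τ ∈ {0,1}, define two kinds of words.

- The j-th letter of O_τ(c) is {(τ,c_j)}.
- The j-th letter of I_τ(c,c′) is Λ ∖ {(τ,c_j), (1−τ,c′_j)}.

Then O_τ(c″) does not clash with I_τ(c,c′) iff c″ = c. Likewise, O_{1−τ}(c″) does not clash with it iff c″ = c′.

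Let 𝒜_{τ,q} accept the words O_τ(c) for configurations c in state q. For q = q₀, let it accept only the initial configuration on the given input, padded with blanks. Let ℬ_{τ,d} accept the words I_τ(c,c′) for which c′ is successor d of c. These automata have polynomial size.

Extend the sentence of Lemma 5 with a fresh relation J and the following conditions, where π⁻ is the path π with Q⁻ in place of Q.

- A node labelled Conf_{τ,q} satisfies out(𝒜_{τ,q}) and disj(π,J), and q is not rejecting. If q is universal, it satisfies both ⟨J⟩Move_{τ,0} and ⟨J⟩Move_{τ,1}. If q is existential, it satisfies at least one of them.
- A node labelled Move_{τ,d} satisfies in(ℬ_{τ,d}), disj(π⁻,J) and ⟨J⟩⋁_q Conf_{1−τ,q}.
- A fresh constant has a U-successor labelled Conf_{0,q₀}.

Consider a model, and J-edges x → y → x′ that witness these conditions. By Lemma 5(a) and the two disjointness constraints, the word of y clashes neither with that of x nor with that of x′. So the configuration of x′ is the required successor of the configuration of x. By induction on the height of the computation tree, the initial configuration is accepting.

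Conversely, take a finite accepting tree. Apply Lemma 5(b) to its configurations and moves, with τ the parity of the depth. Add the labels, the J-edges and the edge from the constant. Adjacent words do not clash, so the result is a finite model. ∎

This completes the proof of Theorem 1.

## 5. Limits of Filter Axiomatisation

An axiomatisation in the sense of [1] turns a sentence into an equisatisfiable one whose filters are uninterpreted. The next result applies to every such translation, whether or not it works by adding axioms.

**Theorem 7.** *Let k ∈ {1,2,3}. Consider an algorithm that maps each non-recursive TD sentence with filters from 𝓕_k to an equisatisfiable SZATD sentence with uninterpreted filters.*

*(a) Its running time is not bounded by exp_k(n^{o(1)}).*

*(b) If k ≥ 2 and the output may also contain bounds ∃^{≤m}x θ(x) with m in binary, its running time is not bounded by exp_{k−1}(n^{o(1)}).*

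*For k = 2, both claims hold with length filters alone and with patterns alone. In both (a) and (b), a translation exists once n^{o(1)} is replaced by a polynomial.*

*Proof.* By Theorem 2, an output of size s can be decided in time exp₁(s^{O(1)}) in case (a), and exp₂(s^{O(1)}) in case (b). Either running time would therefore decide the input in time exp_{k+1}(n^{o(1)}). This bound is preserved by polynomial-time reductions. By Theorem 6, it would hold for every problem in (k+1)ExpTime, contrary to the time hierarchy theorem.

For the last claim, apply the two ideas of [1] to the cells, using Lemma 1. For (b), output one bound for each finite cell.

For (a), let ψ say that the node satisfies the description of some finite cell but equals none of its members. Add the axiom Σ ↔ (¬Σ ∧ ψ) for a fresh Σ, which makes ψ false everywhere. Every uninterpreted model of the result respects the bounds. Conversely, a model of the input extends to a model of the result by adding the missing members as isolated nodes. ∎

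In particular, the bounded axiomatisation has no polynomial-time extension to patterns. For length filters, the polynomial size stated in [1] needs lengths written in unary, since the number of strings of length c has Θ(c) digits. Part (b) shows that no other choice of bounds and SZATD axioms can be computed in polynomial time.

## 6. Conclusion

We have determined the complexity of satisfiability, and of non-recursive containment, for the decidable fragments of [1] with range, length and regular pattern filters. Filters matter because they describe large finite sets succinctly. Cardinality constraints can make little use of such sets, so ZADEC keeps its NExpTime bound with lengths and ordinary patterns. Disjointness along sequence or transitive paths can use all their members, and the complexity then rises as far as 4ExpTime.

Two questions are not settled here. Our lower bounds hold on finite graphs, but we have proved the upper bounds only for unrestricted satisfiability. Also, the reductions use literals as subjects, as generalised RDF permits. It remains to be seen which entries of Table 1 persist on standard RDF.
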